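# The Critical Batch Size of One-Batch Policy Iteration for Continuous-Time LQR

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how much data one-batch policy iteration needs in a large linear–quadratic regulator (LQR). The algorithm is PhiBE-PI of Yao and Zhu. It fits a quadratic critic with $p$ coefficients to $n$ noisy transitions of duration $\Delta$, and it uses the same transitions at every iteration. We let the state dimension grow, with a fixed number of inputs and Gaussian starting pairs, and prove a sharp phase transition at
$$(n-p)\,\Delta=T_c .$$
The critical time $T_c$ is twice the squared Hilbert–Schmidt norm of the noise-weighted inverse Lyapunov operator. To leading order, it depends on neither the cost nor the policy.

Above the threshold by any fixed factor, and for any fixed positive discount, all iterates stabilize the discounted surrogate system and converge quadratically. Their limit has a squared finite-sample error that is asymptotically an explicit quantity divided by $(n-p)\Delta-T_c$. Below the threshold, no bounded gain has a bounded fitted critic, even if the gain is chosen after seeing the batch. The error of the empirical operator does not vanish in either regime. The proof separates its linear effect, which creates the threshold, from its effect on policy improvement, which is asymptotically a translation of Kleinman's iteration.

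## 1 Introduction

Large control systems often have many states and few actuators. A quadratic critic for such a system has about $d^2/2$ coefficients, where $d$ is the state dimension, although the controller has only $O(d)$. Least-squares policy iteration must fit the whole critic from noisy increments, and the critic appears on both sides of its own regression. Estimation noise is therefore fed back into the estimate. This feedback matters when the batch size is comparable to the number of coefficients, or when the increments are short.

Yao and Zhu (2026) made the feedback explicit for continuous-time LQR. Building on the PhiBE approximation (Zhu, 2024; Yao et al., 2026), they showed that every evaluation depends on the batch through a single empirical operator. They proved stability and quadratic convergence when that operator is close to its population value, with explicit bounds for large discounts. Their sufficient conditions are separate lower bounds on $n$ and $n\Delta$. For coordinates of unit scale, their operator-error bound falls below one only when $n\Delta\gtrsim d^4$.

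Other analyses of LQR also require small estimation errors. Krauth, Tu and Recht (2019) use fresh data at each iteration, with a burn-in of order $(d+m)^4$ for $m$ inputs. Tu and Recht (2019) compute asymptotic risks as the sample size grows at fixed dimension. A second line of work lets the number of features grow with the data (Bordelon et al., 2023; Brellmann et al., 2024). It concerns the evaluation of one fixed policy. We know of no result that locates the breakdown of policy iteration for LQR or gives its error near that point.

Three difficulties arise near breakdown. First, the empirical operator has an error of order one, so a small perturbation argument cannot reach the threshold. Second, its entries are strongly dependent: order $d^4$ entries may be generated by only order $d^3$ random variables. Third, every policy after the first depends on those same variables. We ask: **Is there an exact amount of data at which one-batch policy iteration breaks down, and how accurate is the controller all the way down to that amount?**

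Our contributions are the following.

- **An explicit threshold.** The two sample-size conditions merge into $n>p+T_c/\Delta$, where $T_c\asymp d^2$ is given by a Lyapunov formula.
- **Convergence down to the threshold.** Above it, the unmodified algorithm converges from any prescribed, uniformly stabilizing gain. The iteration bounds do not depend on $d$, and the discount need not be large.
- **Exact gain and cost errors.** Both have a simple pole at the threshold, and we compute its coefficient.
- **Breakdown below the threshold.** The fitted critic diverges simultaneously for all bounded gains. In particular, there is no empirical fixed point with bounded gain and critic.

The threshold has a precedent in random matrix theory. Alt and Krüger (2021) relate the spectral radius of a matrix with decaying correlations to that of its variance operator. For the correlations arising here, we use the intrinsic freeness theorem of Bandeira, Boedihardjo and van Handel (2023). The error formula uses a second-order Stein identity (Bellec and Zhang, 2021). The converse uses Lindeberg replacement for resolvents (Chatterjee, 2006) and the comparison inequality of Gordon (1988).

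## 2 Problem Formulation and Algorithm

We write $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_*$ for the Euclidean or operator norm, the Frobenius norm and the nuclear norm. Matrix spaces, including the symmetric matrices $\mathbb S^d$, carry the Frobenius inner product. For a linear map $\mathcal M$ between them, $\|\mathcal M\|$ is the induced norm and $\|\mathcal M\|_{\rm HS}^2=\sum_Y\|\mathcal MY\|_F^2$, summed over an orthonormal basis.

### 2.1 System, data and surrogate

The state $X_t\in\mathbb R^d$ and input $u_t\in\mathbb R^m$ obey
$$dX_t=(AX_t+Bu_t)\,dt+\Gamma\,dw_t,$$
where $w_t$ is a Brownian motion. The running cost is $z^\top Wz$, with $z=(x,u)$ and $W=\operatorname{diag}(Q,R)$. The discount rate is $\beta$.

**Data model.** Each of $n$ independent transitions starts at $z_i=(X_i,u_i)$, holds the input for time $\Delta$, and ends at $X_i'$. The normalized increments are
$$v_i=\frac{X_i'-X_i}{\Delta}=\bar AX_i+\bar Bu_i+\zeta_i,\qquad \zeta_i\sim N(0,\Sigma/\Delta).$$
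The noises are independent of the starting pairs, and
$$\bar A=\frac{e^{A\Delta}-I}{\Delta},\qquad \bar B=\frac1\Delta\int_0^\Delta e^{At}B\,dt,\qquad \Sigma=\frac1\Delta\int_0^\Delta e^{At}\Gamma\Gamma^\top e^{A^\top t}dt .$$

The surrogate problem has drift $\bar Ax+\bar Bu$. For a feedback $u=-Kx$, define
$$F_K=\bar A-\bar BK-\tfrac\beta2I,\qquad \mathcal L_KP=-F_K^\top P-PF_K,\qquad S_K=[I;-K].$$
When $F_K$ is Hurwitz, put $\mathcal T_KY=\mathcal L_K^{-1}(S_K^\top YS_K)$. This is the value matrix of $K$ under the cost matrix $Y$. Uniform stability is measured by the sets
$$\mathcal K(\kappa)=\{K:\ \|K\|\le\kappa,\ F_K\text{ is Hurwitz},\ \|\mathcal L_K^{-1}I\|\le\kappa\}.$$

**Assumption 1 (System and initialization).** For a fixed $L\ge1$, we have $\|A\|,\|B\|,\Delta\le L$. The discount and all eigenvalues of $Q$, $R$ and $\Gamma\Gamma^\top$ lie in $[1/L,L]$. The initial gain $K_0\in\mathcal K(L)$ is deterministic.

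Constants $c,C>0$ never depend on $d$, $n$ or $\Delta$. On $\mathcal K(\kappa)$, the Lyapunov function $\mathcal L_K^{-1}I$ gives $\|e^{F_Kt}\|\le Ce^{-ct}$. Hence $\mathcal L_K^{-1}$ is bounded in each of the three matrix norms.

Let $K_\star$ and $\Pi$ be the optimal gain and value matrix of the surrogate. We drop the subscript from $F,\mathcal L,S,\mathcal T$ when $K=K_\star$. Since $\Pi\preceq\mathcal T_{K_0}W$ and $\mathcal L\Pi\succeq Q$, we have $K_\star\in\mathcal K(C)$. The eigenvalues of $\Pi$ and $\Sigma$ lie in $[c,C]$.

### 2.2 One-batch policy iteration

We state PhiBE-PI (Yao and Zhu, 2026, Algorithm 1) in terms of costs. The critic $a+z^\top Hz$ has $p=1+(d+m)(d+m+1)/2$ coefficients.

**Policy evaluation.** Given $K$, choose $(a,H)$ so that, with $P=S_K^\top HS_K$, the residuals
$$\beta(a+z_i^\top Hz_i)-z_i^\top Wz_i-2v_i^\top PX_i$$
are orthogonal over the batch to all $p$ features.

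**Policy improvement.** If $H_{uu}\succ0$, replace $K$ by $\widehat{\mathcal G}(K)=H_{uu}^{-1}H_{ux}$.

Suppose the feature Gram matrix is invertible. Let $\mathcal EP\in\mathbb S^{d+m}$ be the quadratic coefficient in the least-squares regression of $2\zeta_i^\top PX_i$ on the features. The linear map $\mathcal E$ is the quadratic part of Yao and Zhu's operator error $\widehat M-M_\Delta$.

Put $D=[\bar A\ \bar B]$, $J=[I_d\ 0]$, $N=[0;I_m]$, and
$$\mathcal H(P)=W+D^\top PJ+J^\top PD-\beta J^\top PJ+\mathcal EP .$$
Evaluation amounts to solving $S_K^\top\mathcal H(P)S_K=0$ and setting $\beta H=\mathcal H(P)+\beta J^\top PJ$. The equation for $P$ is
$$\widehat{\mathcal L}_KP=S_K^\top WS_K,\qquad \widehat{\mathcal L}_KP:=\mathcal L_KP-S_K^\top(\mathcal EP)S_K. \tag{1}$$

We measure a critic by the typical size of its rows and the size of its action rows:
$$\nu(H)=d^{-1/2}\|H\|_F+\|N^\top H\|_F .$$
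Exact critics of gains in $\mathcal K(\kappa)$ have $\nu(H)\le C$.

## 3 Policy Iteration without a Small Operator Error

This section treats the batch as fixed. Section 4 determines when a random batch meets the conditions found here.

### 3.1 A factorization of the evaluation operator

Define
$$\mathcal JY=R^{-1}\big(N^\top YS+\bar B^\top\mathcal TY\big),\qquad \mathcal R=(I-\mathcal T\mathcal E)^{-1},\qquad \mathcal N=\mathcal E\mathcal R ,$$
whenever the inverse exists. The map $\mathcal J$ is the derivative of the optimal gain with respect to the cost matrix. The resolvent $\mathcal R$ accounts for the feedback of noise through the critic.

For $\delta=K-K_\star$, put
$$\mathcal D_KY=\delta^\top Y_{uu}\delta-\delta^\top R\,\mathcal JY-(\mathcal JY)^\top R\delta .$$
We have $S_K=S-N\delta$ and $\mathcal L_KP=\mathcal LP+\delta^\top\bar B^\top P+P\bar B\delta$. Expanding gives $S_K^\top YS_K=\mathcal L_K\mathcal TY+\mathcal D_KY$, and therefore
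$$\widehat{\mathcal L}_K=(\mathcal L_K-\mathcal D_K\mathcal N)(I-\mathcal T\mathcal E). \tag{2}$$
The second factor is common to all policies. The first involves the noise only through $O(d)$ fixed linear functionals of the output of $\mathcal N$.

### 3.2 Convergence for a fixed batch

Define the effective cost perturbation, the corresponding gain shift, and its value matrix by
$$\Xi=\mathcal N\Pi,\qquad Z=\mathcal J\Xi,\qquad V_\circ=\mathcal L^{-1}(Z^\top RZ).$$
The quantity that must be small is
$$\varepsilon=\sup_{\|V\|_*\le1}\big(\|\mathcal J\mathcal NV\|_F+\|(\mathcal NV)_{uu}\|_F\big)+\|\Xi_{uu}\|_F+\|\bar B^\top V_\circ\|_F. \tag{3}$$

**Theorem 1 (Fixed-batch convergence).** *Suppose Assumption 1 holds. For every $C_0$, there are $\varepsilon_0,h_0,C>0$, depending only on $L,m,C_0$, such that the following holds. If the Gram matrix is invertible, $\|\mathcal E\|,\|\mathcal R\|,\|Z\|_F\le C_0$, and $\varepsilon\le\varepsilon_0$, then:*

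*(i) Stability and well-posedness. Every evaluation has a unique solution, and*
$$\beta H_{k,uu}\succeq R/2,\qquad \nu(H_k)\le C,\qquad K_k\in\mathcal K(C)\qquad(k\ge0).$$
*If $\Delta\le h_0$, every $A-BK_k-\beta I/2$ is also Hurwitz.*

*(ii) Quadratic convergence. The gains converge to a fixed point $\widehat K$. The errors $d_k=\|K_k-\widehat K\|_F$ satisfy $d_{k+1}\le Cd_k^2$ and $d_k\le C\,2^{-2^{k-C}}$.*

*(iii) Location of the limit. $\|\widehat K-K_\star-Z\|_F\le C\varepsilon$.*

Neither $\mathcal E$ nor $Z$ needs to be small. The proof, in Appendix A, shows that the empirical update is within $O(\varepsilon)$ of a Kleinman update centered at $K_\star+Z$.

## 4 The Sharp Threshold

Define the effective observation time and the critical time by
$$T=(n-p)\Delta,\qquad T_c=2\sum_U\big\|\Sigma^{1/2}\mathcal L_{K_0}^{-1}U\big\|_F^2, \tag{4}$$
where $U$ ranges over an orthonormal basis of $\mathbb S^d$. Assumption 1 gives $T_c\asymp d^2$.

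The use of $K_0$ in (4) is immaterial. Indeed, $(\mathcal L_K-\mathcal L_{K_0})P$ depends only on $\bar B^\top P$, and $S_K^\top YS_K-Y_{xx}$ depends only on $N^\top Y$. Thus the bounded maps $\mathcal T_K$ and $Y\mapsto\mathcal L_{K_0}^{-1}Y_{xx}$ differ by a map of rank $O(d)$. Consequently,
$$2\|\Sigma^{1/2}\mathcal T_K\|_{\rm HS}^2=T_c+O(d)\qquad\text{for all }K\in\mathcal K(\kappa). \tag{5}$$

**Assumption 2 (Sampling and scaling).** We consider a sequence of problems satisfying Assumption 1, with $m,L$ fixed and $d\to\infty$. The starting pairs are i.i.d. $N(0,I_{d+m})$, the interval satisfies $\Delta\ge d^{-L}$, and $T/T_c\to\rho\in(0,\infty)$.

The interval may stay fixed or tend to zero. No normality or randomness is assumed of the system matrices.

**Theorem 2 (Above the threshold).** *Suppose Assumption 2 holds with $\rho>1$. With probability tending to one, conclusions (i) and (ii) of Theorem 1 hold, with constants depending only on $L,m,\rho$. Moreover, for any deterministic linear maps $\Lambda$ on $\mathbb R^{m\times d}$ with $\|\Lambda\|\le1$, with probability tending to one,*
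$$\big\|\Lambda(\widehat K-K_\star)\big\|_F^2=\frac{2\operatorname{tr}(\Pi\Sigma\Pi)\,\|\Lambda\mathcal J\|_{\rm HS}^2}{(n-p)\Delta-T_c}+O(d^{-1/5}). \tag{6}$$

**Theorem 3 (Below the threshold).** *Suppose Assumption 2 holds with $\rho<1$, and fix any $\kappa<\infty$. With probability tending to one:*

*(i) no solution of the evaluation equations at $K_0$ has $\|H\|_F\le\kappa\sqrt d$;*

*(ii) no gain with $\|K\|\le\kappa$ has a solution of its evaluation equations with $\nu(H)\le\kappa$.*

The proofs are in Appendices C and D.

For the cost, let $K^\star_{\rm ct}$ be the true optimal gain. Suppose $\Omega=\mathbb E[X_0X_0^\top]+\Gamma\Gamma^\top/\beta$ has bounded norm, and put $\Omega_\star=\int_0^\infty e^{Ft}\Omega e^{F^\top t}dt$.

**Corollary 4 (Continuous-time cost).** *If $\rho>1$ and $\Delta\to0$, the expected discounted cost in the true system satisfies*
$$\operatorname{Cost}(\widehat K)-\operatorname{Cost}(K^\star_{\rm ct})=\frac{2\operatorname{tr}(\Pi\Sigma\Pi)}{T-T_c}\sum_Y\big\|R^{1/2}(\mathcal JY)\Omega_\star^{1/2}\big\|_F^2+o_P(1),$$
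*where $Y$ ranges over an orthonormal basis of $\mathbb S^{d+m}$.*

**Remark 5 (Size of the error).** The map $\mathcal J$ has a bounded right inverse, since it sends the matrix of the form $2(u+K_\star x)^\top RMx$ to $M$. Hence $\|\mathcal J\|_{\rm HS}^2\asymp d$. For $\Lambda=I$, the leading term in (6) is comparable to $1/(\rho-1)$, with constants depending only on $L,m$. Close to the threshold, the algorithm thus converges rapidly, through stabilizing gains, to a controller with an arbitrarily large error.

**Remark 6 (The training interval).** The finite-sample bound of Yao and Zhu grows as $(n\Delta)^{-1/2}$ when $\Delta$ decreases. In large dimension, (6) shows that the error diverges already at a positive interval, where $\Delta=T_c/(n-p)$. Linearizing in the noise replaces $\Xi=\mathcal E\mathcal R\Pi$ by $\mathcal E\Pi$ and misses this pole.

## 5 Examples

**Normal systems.** Let $A$ be normal, with eigenvalues satisfying $\operatorname{Re}\lambda_j\le\beta/2-c$. Let $\Gamma=\sigma I$ and $\Delta\to0$. Using $K=0$ in (5) gives
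$$T_c\sim\sigma^2\sum_{j,k=1}^d\frac1{|\beta-\lambda_j-\lambda_k|^2}.$$
The matrices $B,Q,R$ do not appear. For oscillatory modes $\lambda_j=-\gamma+\mathrm i\omega_j$, conjugate symmetry turns the summand into $[(\beta+2\gamma)^2+(\omega_j-\omega_k)^2]^{-1}$. The required observation time is then a weighted count of pairs of nearly resonant modes.

**Integrators with one actuator.** Take $A=0$, $B=e_1$, $Q=I$, $R=1$ and $\Gamma=\sigma I$. There is no discretization error, and $K_\star=ke_1^\top$ with $k(k+\beta)=1$. For $j\ge2$,
$$(\mathcal JY)_j=k(Y_{1j}+\beta Y_{uj}).$$
Thus $\|\mathcal J\|_{\rm HS}^2\sim dk^2(1+\beta^2)/2$ and $\operatorname{tr}(\Pi\Sigma\Pi)\sim\sigma^2d/\beta^2$. The critical batch size and the relative error are
$$n_c\sim d^2\Big(\frac12+\frac{\sigma^2}{\beta^2\Delta}\Big),\qquad \frac{\|\widehat K-K^\star_{\rm ct}\|_F^2}{\|K^\star_{\rm ct}\|_F^2}\ \xrightarrow{P}\ \frac{1+\beta^2}{\rho-1}.$$

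## 6 Conclusion

One-batch policy iteration for a large system with few inputs has the critical batch size $p+T_c/\Delta$. Above it, the iterates converge and their error is given by (6). Below it, the gain and critic cannot both remain bounded.

Theorem 3 concerns the pair of gain and critic; we have not proved that the gain alone diverges. The results also leave open the critical case $\rho=1$, non-Gaussian starting pairs, and a number of inputs proportional to $d$. In the last case the rank argument for (5) fails, and the threshold may depend on the policy.

### Generative AI Use

This paper was written by an AI model. No numerical experiments were run.

## Appendix A. Proof of the Fixed-Batch Theorem

Matrix remainders in this appendix are measured in nuclear norm. Put $K_\circ=K_\star+Z$ and, for stabilizing $K$,
$$U_K=\mathcal L_K^{-1}\big((K-K_\circ)^\top R(K-K_\circ)\big),\qquad \mathcal G(K)=K_\circ+R^{-1}\bar B^\top U_K .$$

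**Step 1: The empirical greedy map.** Let $K\in\mathcal K(\kappa)$ and $\delta=K-K_\star$. Constants in this step may depend on $\kappa$, which is fixed in Step 3.

By (3), $\|\mathcal D_K\mathcal NV\|_*\le C\varepsilon\|V\|_*$. For small $\varepsilon$, a Neumann series in (2) shows that $\widehat{\mathcal L}_K$ is invertible, with
$$\|\widehat{\mathcal L}_K^{-1}U\|_F\le C\|U\|_*. \tag{7}$$

Write the solution of (1) as $P=\mathcal R(\Pi+V)$. Since $S_K^\top WS_K=\mathcal L_K\Pi+\delta^\top R\delta$, equation (2) gives
$$(\mathcal L_K-\mathcal D_K\mathcal N)V=\delta^\top R\delta+\mathcal D_K\Xi=(\delta-Z)^\top R(\delta-Z)-Z^\top RZ+O(\varepsilon).$$
The bound on $\bar B^\top V_\circ$ gives
$$\mathcal L_KV_\circ=Z^\top RZ+O(\varepsilon) \tag{8}$$
for every bounded $K$. Hence $V=U_K-V_\circ+O(\varepsilon)$, and in particular $\|V\|_*\le C$.

We have $\mathcal EP=\Xi+\mathcal NV$ and $P-\Pi=V+\mathcal T\mathcal EP$. Therefore
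$$\mathcal H(P)_{uu}=R+O(\varepsilon),$$
$$N^\top\mathcal H(P)S=\bar B^\top V+R\mathcal J(\Xi+\mathcal NV)=\bar B^\top U_K+RZ+O(\varepsilon).$$
Since $\widehat{\mathcal G}(K)-K_\star=\mathcal H(P)_{uu}^{-1}N^\top\mathcal H(P)S$, it follows that
$$\widehat{\mathcal G}(K)=\mathcal G(K)+O(\varepsilon)\qquad\text{uniformly on }\mathcal K(\kappa). \tag{9}$$
Together with $\|P\|_F\le C\sqrt d$, these estimates also give $\nu(H)\le C$.

**Step 2: Stability of the translated iteration.** We use the following criterion. Suppose $K\in\mathcal K(C)$, the difference $e=K'-K$ is bounded, and a bounded $U\succeq0$ satisfies $\mathcal L_{K'}U\succeq e^\top Re-O(\varepsilon)I$. Then $K'\in\mathcal K(C')$ for small $\varepsilon$.

Indeed, Young's inequality gives $\mathcal L_{K'}(\mathcal L_K^{-1}I)\succeq\frac34I-\gamma e^\top Re$ for a constant $\gamma$. The bounded positive definite matrix $\mathcal L_K^{-1}I+\gamma U$ then has image at least $I/2$ under $\mathcal L_{K'}$, which proves the criterion. Applying it with $K=K_\star$ and $U=V_\circ$, and using (8), gives $K_\circ\in\mathcal K(C)$.

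We next follow Kleinman (1968). Let $\widetilde K_0=K_0$ and $\widetilde K_{k+1}=\mathcal G(\widetilde K_k)$. Put $e_k=\widetilde K_k-K_\circ$ and $U_k=U_{\widetilde K_k}$. Since $\bar B^\top U_k=Re_{k+1}$,
$$\mathcal L_{\widetilde K_{k+1}}U_k=e_{k+1}^\top Re_{k+1}+(e_{k+1}-e_k)^\top R(e_{k+1}-e_k).$$
Induction, using the criterion with $K=K_\circ$, shows that $0\preceq U_{k+1}\preceq U_k\preceq U_0$ and that all $\widetilde K_k$ lie in one set $\mathcal K(\kappa_1)$. Subtracting the equation for $U_{k+1}$ and taking traces gives
$$\|e_{k+1}-e_k\|_F^2\le C\operatorname{tr}(U_k-U_{k+1}).$$
Moreover, $\operatorname{tr}U_0\le C$ because $e_0$ has $m$ rows. For every $\eta\in(0,1)$, some $k_*\le C/\eta^2$ therefore has $\|e_{k_*+1}-e_{k_*}\|_F\le\eta$.

**Step 3: Quadratic convergence.** For some constant $r>0$, the $r$-neighborhood of $\mathcal K(\kappa_1)$ lies in $\mathcal K(2\kappa_1)$. Take $\kappa=2\kappa_1$ in Step 1. By the resolvent identity, $\mathcal G$ is Lipschitz on this set. For fixed $\eta$ and small $\varepsilon$, (9) gives $K_k=\widetilde K_k+O_\eta(\varepsilon)$ for $k\le k_*+1$.

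The next estimate is a form of the quadratic error identity of Yao and Zhu (2026). Let $P$ be the evaluation of $K\in\mathcal K(\kappa)$, and let $P'$ be an evaluation with bounded greedy gain $K'$. Then
$$\widehat{\mathcal L}_K(P-P')=S_K^\top\mathcal H(P')S_K,$$
$$\widehat{\mathcal G}(K)-K'=\mathcal H(P)_{uu}^{-1}N^\top[\mathcal H(P)-\mathcal H(P')]S_{K'} .$$
By (7),
$$\|\widehat{\mathcal G}(K)-K'\|_F\le C\|S_K^\top\mathcal H(P')S_K\|_*. \tag{10}$$

Take $P'$ to be the evaluation of $K_k$, and $K=K'=K_{k+1}$. Completing the square shows that the matrix on the right is $-(K_{k+1}-K_k)^\top\mathcal H(P')_{uu}(K_{k+1}-K_k)$. Thus
$$\|K_{k+2}-K_{k+1}\|_F\le C\|K_{k+1}-K_k\|_F^2 .$$
Choose $\eta$ small, and then $\varepsilon_0$ small. By induction, the increments from $k_*$ onward decrease quadratically and sum to at most $r/2$. All iterates stay in $\mathcal K(\kappa)$ and converge to a fixed point $\widehat K$ there.

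Taking $P'$ in (10) to be the evaluation of $\widehat K$ gives $d_{k+1}\le Cd_k^2$. Since $d_{k_*}\le C\eta$, part (ii) follows. Part (i) follows from Step 1 and the bound $\|\bar A-A\|+\|\bar B-B\|\le C\Delta$.

**Step 4: Location of the limit.** Put $e=\widehat K-K_\circ$. By (9), $Re=\bar B^\top U_{\widehat K}+O(\varepsilon)$. Hence
$$\mathcal L_{K_\circ}U_{\widehat K}=-e^\top Re+O(\varepsilon).$$
As $\mathcal L_{K_\circ}^{-1}$ preserves the semidefinite order, $0\preceq U_{\widehat K}\preceq C\varepsilon I$. Therefore $e=O(\varepsilon)$. ∎

## Appendix B. Estimates for the Starting Pairs

Assumption 2 implies
$$n\Delta\asymp d^2\asymp p,\qquad (1+c_0)p\le n\le Cd^{L+2}$$
for some $c_0>0$.

An event holds *with overwhelming probability* (w.o.p.) if its failure probability is $O(d^{-a})$ for every fixed $a$. We write $\widetilde O(b)$ for a quantity bounded by $d^\epsilon b$ w.o.p., for every fixed $\epsilon>0$. Such bounds may be used simultaneously for polynomially many quantities.

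Use the isotropic feature basis
$$\phi(z)=\big(1,(zz^\top-I)/\sqrt2\big)\in\mathbb R\oplus\mathbb S^{d+m}\cong\mathbb R^p .$$
Put $\phi_i=\phi(z_i)$, $\mathsf G=\sum_i\phi_i\phi_i^\top$, $\mathsf G_{-i}=\mathsf G-\phi_i\phi_i^\top$ and $\psi_i=\mathsf G^{-1}\phi_i$. Let $\Psi_i$ be the matrix part of $\psi_i$. Maps on $\mathbb S^{d+m}$ are extended by zero on the constant coordinate.

For deterministic $\mathsf Y$ with $\|\mathsf Y\|\le1$, the gradient of $\phi^\top\mathsf Y\phi$ has norm at most $C\|\phi\|\|z\|$. The Gaussian Poincaré inequality and hypercontractivity give, for every fixed $q$,
$$\|\phi^\top\mathsf Y\phi-\operatorname{tr}\mathsf Y\|_{L^q}\le C_qd^{3/2}. \tag{11}$$

**Lemma 7.** *(a) W.o.p., $cnI\preceq\mathsf G_{-i}\preceq\mathsf G\preceq CnI$ and $\|z_i\|^2\le Cd$ for all $i$. Also $\|n^{-1}\sum_iX_iX_i^\top-I\|\le Cd^{-1/2}$, and for all nonnegative weights,*
$$\Big\|\sum_iw_iX_iX_i^\top\Big\|\le C\big(d\|w\|_\infty+\|w\|_1\log d\big). \tag{12}$$

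*(b) For deterministic bounded $\mathsf Y$, each of $n\phi_i^\top\mathsf Y\psi_i$ and $n^2\psi_i^\top\mathsf Y\psi_i$ varies with $i$ by $\widetilde O(d^{3/2})$.*

*(c) For a deterministic bounded map $\mathcal M$, we have $\|\mathcal M\Psi_i\|_F=\widetilde O(\|\mathcal M\|_{\rm HS}/n)$ and*
$$\sum_i\|\mathcal M\Psi_i\|_F^2=\frac{\|\mathcal M\|_{\rm HS}^2}{n-p}+\widetilde O\Big(\frac{1+d^{-1/2}\|\mathcal M\|_{\rm HS}^2}{n}\Big).$$

*Proof.* (a) We use three results on $n$ i.i.d. isotropic vectors in $\mathbb R^p$.

1. Suppose their marginals are uniformly subexponential, and all their norms are at most $C\sqrt p$ with probability $1-e^{-\sqrt p}$. Then $\|\mathsf G/n-I\|\le C'\sqrt{p/n}$ with probability $1-2e^{-c\sqrt p}$ (Adamczak et al., 2011, Theorem 1).
2. Suppose all bounded quadratic forms have variance $o(p^2)$ and $p/n$ has a positive limit. Then the spectrum of $\mathsf G/n$ obeys the Marchenko–Pastur law (Bai and Zhou, 2008).
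3. Suppose their marginals have bounded fourth moments. On a fixed $r$-dimensional subspace, $\mathsf G/n\succeq(1-C\sqrt{(r+t)/n})I$ with probability $1-2e^{-t}$ (Oliveira, 2016).

The features satisfy these hypotheses by (11) and the standard tail bounds for Gaussian quadratic polynomials. The first result gives the upper Gram bound. It also gives the lower bound when $n/p$ exceeds a large constant.

Otherwise $n\asymp p$. Split $\mathsf G_{-i}=\mathsf G_1+\mathsf G_2$, where $\mathsf G_1$ uses $\lceil(1+c_0/2)p\rceil$ samples. By the second result, for some $c_1>0$ the expected number of eigenvalues of $\mathsf G_1$ below $c_1p$ is $o(p)$. Replacing a sample changes this number by at most one. By McDiarmid's inequality, it is at most $\gamma p$ w.o.p., for any fixed $\gamma>0$.

For small $\gamma$, the third result gives $\mathsf G_2\succeq cnI$ on the span of the corresponding eigenvectors. Write $v=v_1+v_2$, with $v_1$ in this span and $v_2$ orthogonal to it. Then
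$$v^\top\mathsf G_1v\ge c_1p\|v_2\|^2,\qquad v^\top\mathsf G_2v\ge\tfrac12cn\|v_1\|^2-Cn\|v_2\|^2 .$$
Adding a small multiple of the second inequality to the first proves the lower Gram bound.

The bounds on $z_i$ and the state covariance are standard Gaussian estimates. The Gaussian operator-norm bound and a union bound give $\|\sum_{i\in\mathcal I}X_iX_i^\top\|\le C(d+|\mathcal I|\log n)$ for all index sets $\mathcal I$. Integrating over the level sets of $w$ proves (12).

(b) Put $h_i=\phi_i^\top\psi_i$. The Sherman–Morrison formula gives
$$\psi_i=(1-h_i)\mathsf G_{-i}^{-1}\phi_i,\qquad (1-h_i)^{-1}=1+\phi_i^\top\mathsf G_{-i}^{-1}\phi_i .$$
The difference $\mathsf G_{-i}^{-1}-\mathsf G^{-1}$ has rank one and norm $O(1/n)$. By (11), $(1-h_i)^{-1}=1+\operatorname{tr}\mathsf G^{-1}+\widetilde O(d^{3/2}/n)$. Since $\sum_ih_i=p$,
$$h_i=\frac pn+\widetilde O(d^{3/2}/n),\qquad \operatorname{tr}\mathsf G^{-1}=\frac p{n-p}+\widetilde O(d^{3/2}/n). \tag{13}$$
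Now apply (11) conditionally to $n\mathsf Y\mathsf G_{-i}^{-1}$ and $n^2\mathsf G_{-i}^{-1}\mathsf Y\mathsf G_{-i}^{-1}$. Their traces vary with $i$ by $O(1)$, which proves (b).

(c) The conditional mean of $\|\mathcal M\mathsf G_{-i}^{-1}\phi_i\|_F^2$ is at most $C\|\mathcal M\|_{\rm HS}^2/n^2$. Hypercontractivity gives the first claim.

The sum in the second claim equals $\operatorname{tr}(\mathcal M^*\mathcal M\mathsf G^{-1})$. Its law is unchanged if all $z_i$ are multiplied by one independent Haar matrix $O\in SO(d+m)$. As a function of $O$, it is Lipschitz with constant $C\|\mathcal M\|_{\rm HS}^2/n$. Concentration on $SO(d+m)$ places it within $\widetilde O(d^{-1/2}\|\mathcal M\|_{\rm HS}^2/n)$ of its Haar average.

The traceless symmetric matrices form an irreducible representation of codimension two in $\mathbb R^p$. By Schur's lemma, the Haar average of $\mathsf G^{-1}$ is scalar on this subspace. By (13), the scalar is $1/(n-p)+\widetilde O(d^{-1/2}/n)$. The remaining two dimensions contribute $O(1/n)$. ∎

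## Appendix C. Proofs above the Threshold

In this appendix we condition on the starting pairs. Expectations refer to the transition noise.

### C.1 A bound on the resolvent

Write $\zeta_i=\Delta^{-1/2}\Sigma^{1/2}g_i$, and let $j$ index the $nd$ standard Gaussian coordinates of $g=(g_i)$. Then
$$\mathcal EP=\sqrt{2/\Delta}\sum_i(g_i^\top\Sigma^{1/2}PX_i)\Psi_i=:\sum_jg_j\mathcal E_jP .$$
Define positive semidefinite operators $\mathcal C_i$ on $\mathbb S^d$ by
$$\langle P,\mathcal C_iP'\rangle=\frac2\Delta(PX_i)^\top\Sigma P'X_i .$$
Lemma 7(a) gives
$$\begin{gathered}\|\mathcal C_i\|\le Cd/\Delta,\qquad \operatorname{tr}\mathcal C_i\le Cn,\qquad \Big\|\sum_i\mathcal C_i\Big\|\le Cn/\Delta,\\ \|\Psi_i\|_F\le Cd/n,\qquad \Big\|\sum_i\Psi_i\otimes\Psi_i\Big\|\le C/n .\end{gathered} \tag{14}$$
Consequently,
$$\Big\|\sum_j\mathcal E_j^*\mathcal E_j\Big\|+\Big\|\sum_j\mathcal E_j\mathcal E_j^*\Big\|\le C,\qquad \Big\|\sum_ja_j\mathcal E_j\Big\|_{\rm HS}\le Cd^{-1/2}\|a\|. \tag{15}$$

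For any map $\mathcal Y:\mathbb S^{d+m}\to\mathbb S^d$, define
$$\mathcal O_{\mathcal Y}P=\sum_j\mathcal E_j\mathcal Y\mathcal E_jP=\sum_i\langle P,\mathcal C_i\mathcal Y\Psi_i\rangle\Psi_i .$$
The last bound in (14) and $\sum_i\|PX_i\|^2\le Cn\|P\|_F^2$ imply
$$\|\mathcal O_{\mathcal Y}\|\le\frac C\Delta\max_i\|(\mathcal Y\Psi_i)X_i\|\le Cd^{-1/2}\|\mathcal Y\|. \tag{16}$$

By (5) and Lemma 7(b,c), each $\|\Sigma^{1/2}\mathcal T\Psi_i\|_F^2$ equals $T_c/(2n(n-p))$ up to relative error $\widetilde O(d^{-1/2})$. Hence, uniformly in $P$,
$$\sum_j\|\Sigma^{1/2}\mathcal T\mathcal E_jP\|_F^2=\Big(\frac{T_c}T+\widetilde O(d^{-1/2})\Big)\|\Sigma^{1/2}P\|_F^2. \tag{17}$$
Thus one pass through the noise feedback multiplies the mean squared weighted norm by $T_c/T$.

**Lemma 8.** *For every $\rho$, we have $\|\mathcal E\|\le C$ w.o.p. If $\rho>1$, we also have $\|\mathcal R\|\le C$ w.o.p.*

*Proof.* We use the spectral inclusion theorem of Bandeira, Boedihardjo and van Handel (2023). For self-adjoint $M\times M$ matrices $\mathcal A_j$, put
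$$\sigma^2=\Big\|\sum_{j\ge1}\mathcal A_j^2\Big\|,\qquad v=\sup_{\|a\|=1}\Big\|\sum_{j\ge1}a_j\mathcal A_j\Big\|_{\rm HS}.$$
With probability at least $1-e^{-t^2}$, the spectrum of $\mathcal A_0+\sum g_j\mathcal A_j$ lies within $C[(v\sigma)^{1/2}(\log M)^{3/4}+vt]$ of the spectrum of $\mathcal A_0\otimes1+\sum\mathcal A_j\otimes s_j$. Here the $s_j$ are free semicircular elements. The latter operator has norm at most $2\sigma$ when $\mathcal A_0=0$.

Apply this to the self-adjoint dilations of $\mathcal E$ and $I-\mathcal T\mathcal E$, with $t=d^{1/4}$. By (15), the spectral error tends to zero. This proves the first claim. For the second, put $\mathcal A_j=\mathcal T\mathcal E_j$. It suffices to bound the inverse of $I-\sum\mathcal A_j\otimes s_j$.

Realize $s_j=\ell_j+\ell_j^*$ by creation operators on full Fock space, so that $\ell_j^*\ell_k=\delta_{jk}$. Put $\mathcal X_+=\sum\mathcal A_j\otimes\ell_j$ and $\mathcal X_-=\sum\mathcal A_j\otimes\ell_j^*$. Then
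$$I-\mathcal X_+-\mathcal X_-=(I-\mathcal X_-)(I-\mathcal X_+)-\mathcal T\mathcal O_{\mathcal T}\otimes1. \tag{18}$$
The last term is $O(d^{-1/2})$ by (16). Moreover,
$$\|\mathcal X_+^k\|^2=\|\eta^k(I)\|,\qquad \|\mathcal X_-^k\|^2=\|\eta_*^k(I)\|,$$
where $\eta(\mathsf Y)=\sum\mathcal A_j^*\mathsf Y\mathcal A_j$ and $\eta_*(\mathsf Y)=\sum\mathcal A_j\mathsf Y\mathcal A_j^*$. Fix $\chi\in(1/\rho,1)$. Iterating (17) gives $\|\eta^k(I)\|\le C\chi^k$.

For the other map, we have
$$\eta_*(\mathsf Y)=\sum_i\operatorname{tr}(\mathcal C_i\mathsf Y)\,\mathcal T\Psi_i\otimes\mathcal T\Psi_i .$$
Let $\mathsf Y_1=\mathcal T\mathsf G^{-1}\mathcal T^*$. Then $\eta_*(I)\preceq Cn\mathsf Y_1$ and $\|n\mathsf Y_1\|\le C$. With $\mathcal M_xY=\Sigma^{1/2}(\mathcal TY)x$,
$$\operatorname{tr}(\mathcal C_i\mathsf Y_1)\le\frac2\Delta\operatorname{tr}\big(\mathcal M_{X_i}^*\mathcal M_{X_i}\mathsf G_{-i}^{-1}\big).$$
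The last trace is a quadratic form in $X_i$ whose matrix is independent of $X_i$. That matrix has norm at most $Cd/n$, because $\mathcal M_x$ has rank at most $d$. By (5) and Lemma 7(c), its trace is $T_c/(2(n-p))+\widetilde O(d^{3/2}/n)$. The form fluctuates by $\widetilde O(d^{3/2}/n)$.

Hence, w.o.p. over the starting pairs, $\operatorname{tr}(\mathcal C_i\mathsf Y_1)\le\chi$ for all $i$. This gives $\eta_*(\mathsf Y_1)\preceq\chi\mathsf Y_1$, and so $\|\eta_*^k(I)\|\le C\chi^k$. Both factors in (18) have bounded inverses by Neumann series. ∎

### C.2 Second moments of the effective perturbation

Call a linear map on $\mathbb S^{d+m}$ *thin* if its norm is $O(1)$ and its rank is $O(d)$.

**Proposition 9.** *Let $\rho>1$, and let $\mathcal M$ be deterministic and thin. Then*
$$\sup_{\|V\|_*\le1}\|\mathcal M\mathcal NV\|_F=\widetilde O(d^{-1/2}), \tag{19}$$
$$\|\mathcal M\Xi\|_F^2=\frac{2\operatorname{tr}(\Pi\Sigma\Pi)}{T-T_c}\|\mathcal M\|_{\rm HS}^2+\widetilde O(d^{-1/2}). \tag{20}$$

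*Proof.* Let $\mathcal F_0$ be the event of Lemma 8. Choose a Lipschitz cutoff $\omega(g)\in[0,1]$ that equals one on $\mathcal F_0$ and vanishes when either bound in that lemma is exceeded by a factor of two. Terms involving $1-\omega$ or $\nabla\omega$ below are polynomially bounded and vanish on $\mathcal F_0$. Their expectations are smaller than every power of $1/d$, and we omit them.

We repeatedly apply Gaussian concentration to functions that are Lipschitz on an event of overwhelming probability. This is justified by extending them to all $g$ with the same Lipschitz constant.

**Step 1: A Stein decomposition.** For bounded Lipschitz vector-valued functions $f_j(g)$, the vector $\Upsilon=\sum_j(g_jf_j-\partial_jf_j)$ has mean zero and satisfies
$$\mathbb E\|\Upsilon\|^2=\sum_j\mathbb E\|f_j\|^2+\sum_{j,k}\mathbb E\langle\partial_kf_j,\partial_jf_k\rangle$$
(Bellec and Zhang, 2021, applied to each coordinate).

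In this step and the next, $\mathcal M$ and $U\in\mathbb S^d$ may depend on the starting pairs. Put
$$P=\omega\mathcal RU,\qquad \mathcal Y=\mathcal R\mathcal T,\qquad w_i=\|\mathcal M\Psi_i\|_F^2 ,$$
and take $f_j=\mathcal M\mathcal E_jP$. Since $\partial_jP=\mathcal Y\mathcal E_jP$, the double sum is the expectation of
$$\sum_{i,l}\langle\mathcal M\Psi_i,\mathcal M\Psi_l\rangle\,b_{il}b_{li},\qquad b_{il}=\langle P,\mathcal C_i\mathcal Y\Psi_l\rangle .$$
By (14),
$$\sum_{i,l}b_{il}^2\le\frac Cn\sum_i\|\mathcal C_iP\|_F^2\le\frac{Cd\|U\|_F^2}{\Delta^2}.$$
For any $\mathcal M$, we obtain $\mathcal M\mathcal EP=\Upsilon+\mathcal M\mathcal O_{\mathcal Y}P$, with $\mathbb E\Upsilon=0$ and
$$\mathbb E\|\Upsilon\|_F^2=\sum_iw_i\,\mathbb E\langle P,\mathcal C_iP\rangle+O\big(\|w\|_\infty d\,\|U\|_F^2/\Delta^2\big). \tag{21}$$

**Step 2: A preliminary bound.** For thin $\mathcal M$, (14) gives $\|w\|_\infty\le Cd^2/n^2$ and $\|w\|_1\le Cd/n$. Equations (12), (16) and (21) yield
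$$\mathbb E\|\omega\mathcal M\mathcal NU\|_F^2\le C\|U\|_F^2\,\frac{\log d}d .$$
For two noise vectors in $\mathcal F_0$, the resolvent identity reads
$$\mathcal N-\mathcal N'=(I+\mathcal N\mathcal T)(\mathcal E-\mathcal E')\mathcal R'. \tag{22}$$
By (15), $\mathcal N$ is $Cd^{-1/2}$-Lipschitz on $\mathcal F_0$. Concentration gives
$$\|\mathcal M\mathcal NU\|_F=\widetilde O(d^{-1/2}\|U\|_F). \tag{23}$$

**Step 3: Uniformity over the nuclear ball.** From now on, $\mathcal M$ is deterministic and thin. Lemma 7(c) and (23) give
$$\max_i\|\mathcal M(I+\mathcal N\mathcal T)\Psi_i\|_F=\widetilde O(\sqrt d/n).$$
Fix $\epsilon>0$. Let $\mathcal F_1\subset\mathcal F_0$ be the event that this maximum is at most $d^{1/2+\epsilon}/n$.

For a unit vector $y$, put $a_i=\langle y,\mathcal M(I+\mathcal N\mathcal T)\Psi_i\rangle$. On $\mathcal F_1$, we have $a_i^2\le d^{1+2\epsilon}/n^2$ and $\sum_ia_i^2\le C/n$. For $g,g'\in\mathcal F_1$, equation (22), Cauchy–Schwarz and (12) give
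$$\begin{aligned}|\langle y,\mathcal M(\mathcal N-\mathcal N')U\rangle|&\le\|g-g'\|\Big(\sum_ia_i^2\langle\mathcal R'U,\mathcal C_i\mathcal R'U\rangle\Big)^{1/2}\\&\le Cd^{-1+\epsilon}\|U\|_F\|g-g'\| .\end{aligned} \tag{24}$$

Combine this improved Lipschitz bound with (23). For each unit $x$, the probability that $\mathcal F_1$ holds and $\|\mathcal M\mathcal N(xx^\top)\|_F>d^{-1/2+2\epsilon}$ is at most $\exp(-cd^{1+2\epsilon})$. Take a union bound over a $1/4$-net of the sphere with at most $9^d$ points. The nuclear unit ball is the convex hull of the matrices $\pm xx^\top$, so its supremum is at most twice the maximum over the net. This proves (19).

**Step 4: The contraction term is negligible.** Take $U=\Pi$. On $\mathcal F_0$, we have $P=\Pi+\mathcal T\Xi$ and $\mathcal Y=\mathcal T+\mathcal T\mathcal N\mathcal T$. Therefore
$$\mathcal M\mathcal O_{\mathcal Y}P=\mathcal M\mathcal O_{\mathcal T}\Pi+\mathcal M\mathcal O_{\mathcal T}\mathcal T\Xi+\mathcal M\mathcal O_{\mathcal T\mathcal N\mathcal T}P .$$
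We show that each term is $\widetilde O(d^{-1/2})$.

For the first, write $\mathcal O_{\mathcal T}\Pi=\sum_i\alpha_i\Psi_i$. Substituting $X_iX_i^\top=I+\sqrt2(\phi_i)_{xx}$ gives
$$\alpha_i=\frac2\Delta\langle X_iX_i^\top,\Pi\Sigma\,\mathcal T\Psi_i\rangle=\frac2\Delta\big[\phi_i^\top\mathsf Y\psi_i+O(d^{3/2}/n)\big]$$
for a deterministic bounded $\mathsf Y$. By Lemma 7(b), the $\alpha_i$ vary by $\widetilde O(d^{-1/2})$. The constant feature forces $\sum_i\Psi_i=0$. Hence (14) gives $\|\sum_i\alpha_i\Psi_i\|_F\le C\max_i|\alpha_i-\alpha_1|$, as required.

For the second, $\sqrt d\,\mathcal M\mathcal O_{\mathcal T}\mathcal T$ is thin by (16). Apply (23), using $\|\Pi\|_F\le C\sqrt d$.

For the third, apply (23) to the thin maps $Y\mapsto(\mathcal TY)X_i/\sqrt d$, with $U=\mathcal T\Psi_i$. This gives $\|(\mathcal T\mathcal N\mathcal T\Psi_i)X_i\|=\widetilde O(d/n)$. By (16), $\|\mathcal O_{\mathcal T\mathcal N\mathcal T}\|=\widetilde O(1/d)$, while $\|P\|_F\le C\sqrt d$.

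**Step 5: The variance.** Let $q=\mathbb E\|\Sigma^{1/2}P\|_F^2=O(d)$. We have $P=\omega\Pi+\mathcal T\mathcal EP$. Apply Step 1 with $\Sigma^{1/2}\mathcal T$ in place of $\mathcal M$. The contraction term and the remainder in (21) are both $O(1)$. Since $\Upsilon$ is centered, (17) gives
$$q=\operatorname{tr}(\Pi\Sigma\Pi)+\frac{T_c}Tq+\widetilde O(\sqrt d). \tag{25}$$

Return to the thin map $\mathcal M$. Lemma 7(c) gives $\|w\|_\infty=\widetilde O(d/n^2)$, so the remainder in (21) is $\widetilde O(1/d)$. The main term is
$$\frac2\Delta\big[\|w\|_1q+\mathbb E\operatorname{tr}(M_wP\Sigma P)\big],\qquad M_w=\sum_iw_i(X_iX_i^\top-I).$$
The upper Gram bound gives
$$\|M_w\|_*\le\sqrt{2d}\,\Big\|\sum_iw_i\phi_i\Big\|\le C\sqrt d\,n\|w\|_\infty=\widetilde O(d^{3/2}/n).$$
For each unit vector $x$ in an eigenbasis of $M_w$, (23) gives $\|Px\|\le\|\Pi x\|+\|(\mathcal T\Xi)x\|=\widetilde O(1)$. The term containing $M_w$ thus contributes $\widetilde O(d^{-1/2})$.

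Using Lemma 7(c) for $\|w\|_1$, together with Step 4, we conclude that
$$\mathbb E\|\omega\mathcal M\Xi\|_F^2=\frac{2q}T\|\mathcal M\|_{\rm HS}^2+\widetilde O(d^{-1/2}).$$
Solve (25) for $q$. By (24), $\|\mathcal M\Xi\|_F$ fluctuates by $\widetilde O(d^{-1/2})$, which proves (20). ∎

### C.3 Gain and cost errors

*Proof of Theorem 2.* The maps $\mathcal J$ and $Y\mapsto Y_{uu}$ are thin. Proposition 9 bounds the supremum in (3) by $\widetilde O(d^{-1/2})$. The coefficient of $\|\mathcal M\|_{\rm HS}^2$ in (20) is $O(1/d)$, so $\|Z\|_F\le C$ and $\|\Xi_{uu}\|_F=\widetilde O(d^{-1/4})$.

Let $\Theta=\int_0^\infty e^{Ft}\bar B\bar B^\top e^{F^\top t}dt$. Its trace is bounded because $m$ is fixed. The thin map $Y\mapsto R^{1/2}(\mathcal JY)\Theta^{1/2}$ therefore has bounded Hilbert–Schmidt norm. By (20),
$$\|\bar B^\top V_\circ\|_F^2\le\|V_\circ\|\operatorname{tr}(\bar B^\top V_\circ\bar B)=\|V_\circ\|\,\|R^{1/2}Z\Theta^{1/2}\|_F^2=\widetilde O(d^{-1/2}).$$
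Hence $\varepsilon\le d^{-1/5}$ w.o.p. Lemma 8 supplies the remaining hypotheses of Theorem 1. Part (iii) of that theorem and (20), with $\mathcal M=\Lambda\mathcal J$, give (6). ∎

*Proof of Corollary 4.* At bounded gains, the true Lyapunov operator $\mathcal L_K^{\rm ct}$ differs from $\mathcal L_K$ by $O(\Delta)$. Thus $K_\star$ is uniformly stabilizing for the true system. Since $Q\succeq I/L$, the gain $K^\star_{\rm ct}$ is then uniformly stabilizing for both systems.

Testing each optimal gain in the other problem shows that the optimal value matrices differ by $O(\Delta)$ in operator norm. Hence $K^\star_{\rm ct}=K_\star+O(\Delta)$.

By completion of the square, the cost gap is $\operatorname{tr}[\Omega(\mathcal L^{\rm ct}_{\widehat K})^{-1}(e^\top Re)]$, where $e=\widehat K-K^\star_{\rm ct}=Z+o_P(1)$. By (8), this equals
$$\operatorname{tr}(\Omega V_\circ)+o_P(1)=\|R^{1/2}Z\Omega_\star^{1/2}\|_F^2+o_P(1).$$
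Now apply (20). ∎

## Appendix D. Proof below the Threshold

**Step 1: Reduction to one linear system.** Suppose $\|K\|\le\kappa$, and its evaluation equations have a solution with $\nu(H)\le\kappa$. Put $P=S_K^\top HS_K$ and
$$Y=W+\mathcal EP=\beta H-D^\top PJ-J^\top PD .$$
Then $\|Y\|_F\le C\sqrt d$. We have $S_K^\top\mathcal H(P)S_K=0$, $S_{K_0}=S_K+N(K-K_0)$ and $N^\top\mathcal H(P)=\beta N^\top H$. Hence
$$\|S_{K_0}^\top YS_{K_0}-\mathcal L_{K_0}P\|_F=\|S_{K_0}^\top\mathcal H(P)S_{K_0}\|_F\le C .$$
Thus $\|P-\mathcal T_{K_0}Y\|_F\le C$, and Lemma 8 gives
$$\|Y-W-\mathcal E\mathcal T_{K_0}Y\|_F\le C,\qquad \|Y\|_F\le C\sqrt d. \tag{26}$$
If $K=K_0$, the residual is zero, and $\|H\|_F\le\kappa\sqrt d$ suffices for (26). It is therefore enough to exclude (26).

Define $y_0=(0,W)/\|W\|_F$, and define $\xi_i\in\mathbb R^p$ by
$$\langle\xi_i,(a,Y)\rangle=\sqrt{2/\Delta}\,g_i^\top\Sigma^{1/2}(\mathcal T_{K_0}Y)X_i .$$
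Consider the $p\times(p+1)$ matrix
$$\mathbf B=\frac1n\sum_i\phi_ib_i^\top,\qquad b_i=(\phi_i-\xi_i,\,-\phi_i^\top y_0).$$
It satisfies
$$\mathbf B(y,1)=\frac{\mathsf G}n\Big[y-y_0-\sum_i\psi_i\xi_i^\top y\Big].$$

The proof of the first claim of Lemma 8 also gives $\|\sum_i\psi_i\xi_i^\top\|\le C$. Given (26), take $y$ with matrix part $Y/\|W\|_F$, and choose its constant coordinate to cancel that of the bracket. Then $\|y\|\le C$ and $\|\mathbf B(y,1)\|\le Cd^{-1/2}$.

For $t>0$, define
$$m_t=\Big[\min_y\big(1+\|y\|^2+t^{-2}\|\mathbf B(y,1)\|^2\big)\Big]^{-1}\in[0,1].$$
For fixed $t$ and large $d$, (26) implies $m_t\ge c_\kappa$, with $c_\kappa>0$ independent of $t$. By Markov's inequality, it remains to prove
$$\lim_{t\downarrow0}\ \limsup_{d\to\infty}\ \mathbb E\,m_t=0. \tag{27}$$

**Step 2: Gaussian replacement.** We have $\mathbb E\phi_i\phi_i^\top=I$ and $\mathbb E\phi_i\xi_i^\top=0$. By (5), the matrix $\mathsf C=\mathbb E\xi_i\xi_i^\top$ satisfies
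$$\|\mathsf C\|\le C/\Delta,\qquad \operatorname{tr}\mathsf C=\frac{T_c+O(d)}\Delta,\qquad y_0^\top\mathsf Cy_0\ge c/\Delta. \tag{28}$$
The last bound uses $\mathcal T_{K_0}W\succeq cI$. We show that replacing $\phi_i,\xi_i$ by independent $N(0,I)$ and $N(0,\mathsf C)$ vectors changes $\mathbb Em_t$ by $O_t(d^{-1/2})$.

Let $\mathbf R$ be the resolvent at $\mathrm it$ of the self-adjoint dilation of $\mathbf B$. Then $m_t=-\mathrm it\,e^\top\mathbf Re$, where $e$ is the last coordinate vector. One sample contributes $s\mathbf V\mathsf J\mathbf V^\top$ to the dilation, where
$$s=(np)^{-1/2},\qquad \mathbf V=\big[(\phi,0),\ (0,\sqrt{p/n}\,b)\big],\qquad \mathsf J=\begin{pmatrix}0&1\\1&0\end{pmatrix}.$$
Let $\mathbf R_-$ be the resolvent without this sample. The Woodbury formula gives
$$e^\top(\mathbf R-\mathbf R_-)e=-s\,a^\top\mathsf Sa,\qquad a=\mathbf V^\top\mathbf R_-e,$$
$$\mathsf S=(\mathsf J+s\mathbf V^\top\mathbf R_-\mathbf V)^{-1}=\mathsf J-s\mathsf J\mathbf V^\top\mathbf R\mathbf V\mathsf J .$$

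Both resolvents have norm at most $1/t$. For an original sample, the columns of $\mathbf V$ are bounded linear images of the isotropic quadratic features of $(z_i,g_i)$. For a replacement, they are Gaussian with bounded covariance. In both cases, all fixed moments of $a$ and $\mathsf S$ are $O_t(1)$, since $sp\le1$. By (11) or its Gaussian analogue, $\mathbf V^\top\mathbf R_-\mathbf V$ deviates from its conditional mean by $O_t(d^{3/2})$ in every fixed moment. That mean is the same in the two cases.

Form $\mathsf S'$ from a further independent Gaussian copy $\mathbf V'$. The identity
$$\mathsf S-\mathsf S'=s\,\mathsf S\big(\mathbf V'^\top\mathbf R_-\mathbf V'-\mathbf V^\top\mathbf R_-\mathbf V\big)\mathsf S'$$
and Hölder's inequality give
$$\mathbb E[a^\top\mathsf Sa]=\mathbb E[a^\top\mathsf S'a]+O_t(sd^{3/2}).$$
The expectation on the right depends on the sample only through its second moments. One replacement therefore costs $O_t(s^2d^{3/2})$. All $n$ replacements cost $O_t(d^{3/2}/p)$, as claimed.

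**Step 3: The Gaussian problem.** Let $\bar{\mathsf G}$ now be the sample covariance of the Gaussian $\phi_i$. Its eigenvalues lie in $[c,C]$ with probability tending to one. With $\mathsf F=(p\mathsf C/n)^{1/2}$, we have the representation in law
$$\mathbf B(y,1)=\bar{\mathsf G}^{1/2}\big[\bar{\mathsf G}^{1/2}(y-y_0)-\mathsf Z\mathsf Fy\big],$$
where $\mathsf Z$ is independent of $\bar{\mathsf G}$ and has i.i.d. $N(0,1/p)$ entries.

Fix a radius $M$. We show that the norm of the bracket stays bounded away from zero on $\|y\|\le M$. Let $\mathbf g,\mathbf h$ be independent $N(0,I/p)$ vectors, and put
$$\alpha=\|\mathsf Fy\|,\qquad r=\bar{\mathsf G}^{1/2}(y-y_0)-\alpha\mathbf g .$$
Write the norm as a maximum over unit vectors. Gordon's min–max inequality, in the form given by Thrampoulidis, Oymak and Hassibi (2015), yields for every $\tau$
$$\mathbb P\Big(\min_{\|y\|\le M}\big\|\bar{\mathsf G}^{1/2}(y-y_0)-\mathsf Z\mathsf Fy\big\|<\tau\Big)\le2\,\mathbb P\Big(\min_{\|y\|\le M}\big(\|r\|-\mathbf h^\top\mathsf Fy\big)\le\tau\Big). \tag{29}$$
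This direction of the comparison requires no convexity.

Let $\mathsf A=\mathsf F\bar{\mathsf G}^{-1/2}$, which has bounded norm. The mean and variance of an inverse Wishart matrix, together with (28), give
$$p^{-1}\operatorname{tr}(\mathsf A^\top\mathsf A)=\operatorname{tr}\big(\mathsf C(n\bar{\mathsf G})^{-1}\big)\xrightarrow{P}1/\rho>1 .$$
We can therefore choose $\mu>0$ such that
$$\mathsf K=\mathsf A(I+\mu\mathsf A^\top\mathsf A)^{-1}\mathsf A^\top$$
has trace $p$. The inequalities $\mathsf A\mathsf A^\top/(1+\mu\|\mathsf A\|^2)\preceq\mathsf K\preceq I/\mu$ show that $c\le\mu\le1$. Put
$$\mathsf Q=I-\mu\mathsf K=(I+\mu\mathsf A\mathsf A^\top)^{-1}.$$
Then $\mathsf Q\succeq cI$ and $\operatorname{tr}(\mathsf A^\top\mathsf Q\mathsf A)=p$.

Write $\mathsf Fy=f+\mathsf Ar$, where $f=\mathsf Fy_0+\alpha\mathsf A\mathbf g$, and set $\ell=\mathbf h^\top\mathsf Ar$. Since $\|f+\mathsf Ar\|=\alpha$,
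$$\|r\|^2-\ell^2=\ell^2-\mu\alpha^2+\big[\|r\|^2+\mu\|f+\mathsf Ar\|^2-2\ell\,\mathbf h^\top\mathsf Ar\big].$$
Minimizing the bracket over all $r$, with $f$ and $\ell$ held fixed, gives
$$\|r\|^2-\ell^2\ge\ell^2(1-\mathbf h^\top\mathsf K\mathbf h)+\mu(f^\top\mathsf Qf-\alpha^2)+2\mu\ell\,\mathbf h^\top\mathsf Kf .$$

The vector $f$ depends on $y$ only through the bounded scalar $\alpha$, and $\ell$ is also bounded. Concentration of finitely many Gaussian linear and quadratic forms shows that the right side equals
$$\mu(\mathsf Fy_0)^\top\mathsf Q\,\mathsf Fy_0+o_P(1),$$
uniformly on $\|y\|\le M$. The leading term is at least $c$ by (28).

Similarly, $\mathbf h^\top\mathsf Fy=\ell+o_P(1)$ uniformly. As $\|r\|$ is bounded, $\|r\|-\mathbf h^\top\mathsf Fy$ is bounded below by a positive constant depending on $M$. By (29), there is $c_M>0$ such that, with probability tending to one,
$$\min_{\|y\|\le M}\|\mathbf B(y,1)\|\ge c_M .$$
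On this event, $m_t\le\max\{M^{-2},t^2/c_M^2\}$. Let $d\to\infty$, then $t\downarrow0$, and finally $M\to\infty$. Together with Step 2, this proves (27) and Theorem 3. ∎
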